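# Optimal Gains in the Stability Estimates for the Continuity Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best constants in the logarithmic $L^p$ stability estimates of Karafyllis and Krstic for the 1-D continuity equation with the velocity $v$ as an input. For velocities with $v\ge c>0$ and $v_x\le L$, where $L\ge0$, we compute the least gain of $v_x$ exactly for every $1\le p\le\infty$. It is at most $c^{-1}(1+L/(2pc))$ and, for times $t\ge1/c$, at least half of this number. The known bound is $c^{-1}\exp(1+L/(pc))$. The overshoot and the boundary gain are shown to be optimal too. Smallness of $v_x$ in an $L^r$ norm with $r<\infty$ cannot replace the bound $v_x\le L$. However, when the logarithm of the density is replaced by its $p$-th root, an Input-to-State Stability estimate holds without that bound. The estimates extend to bounded domains of any dimension, given a bound on the residence time of the particles, and they yield a small-gain condition for a non-local model.

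## 1. Introduction

A density $\rho>0$ that is carried by a velocity $v$ obeys the continuity equation

$$\rho_t+(\rho v)_x=0. \tag{1.1}$$

In models of fluids, road traffic and production lines, the velocity is generated by another part of the model. A small-gain analysis of such a model needs the gain from $v$ to $\rho$, and an overestimate of this gain makes the resulting stability condition conservative.

Karafyllis and Krstic [6] studied (1.1) on $[0,1]$, taking the velocity and a boundary disturbance as inputs. Their main theorem bounds the $L^p$ norm of $\ln(\rho/\rho_s)$ for $1<p\le\infty$, where $\rho_s$ is the nominal density. If $v\ge c>0$ and $v_x\le L$ with $L\ge0$, the best gain of $\|v_x\|_p$ that their theorem gives is

$$\frac1c\exp\left(1+\frac{L}{pc}\right). \tag{1.2}$$

They also point out that their estimates fall short of Input-to-State Stability (ISS) estimates, because the coefficients depend on the input.

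Related ISS results concern quasilinear hyperbolic systems with boundary disturbances [1], manufacturing models whose velocity does not depend on $x$ [5], and gradient flows of distributions [9]; see [8] for the general theory. For rough velocities, stability in transport distances is studied in [10], and flows with unbounded divergence in [3]. To our knowledge, the gain (1.2) has not been improved, and it was not known whether the gain has to depend on $L$.

Here we compute the optimal gain for all $c>0$, $L\ge0$ and $1\le p\le\infty$ (Theorems 2.1 and 2.2). For finite $p$ it grows linearly in $L$. We then show that ISS with respect to $\|v_x\|_p$, $p<\infty$, fails in the logarithmic norm and holds in a distance built from $\rho^{1/p}$ (Theorem 2.4). The upper bounds come from a result that is valid in every dimension and imposes no sign condition on the velocity (Theorem 2.5).

Our proofs use the $p$-th root of the Jacobian of the flow. This substitution comes from the geometry of the Hunter–Saxton equation: see Lenells [7] for $p=2$, and Bauer, Lu and Maor [2, Theorem 2.2.1] for general $p$. Theorem 2.4(b) is essentially their isometry, adapted to a domain with inflow. The main new step is the exact solution of the extremal problem that governs the logarithmic norm (Lemma 4.1).

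Section 2 states the estimates and their optimality. Section 3 applies them to a non-local model under feedback. Section 4 contains the proofs, and Section 5 lists what remains open.

**Notation.**

* $\Re_+=[0,\infty)$. Subscripts $t,x$ denote partial derivatives, and $u[t]$ is the profile $x\mapsto u(t,x)$.
* $\|\cdot\|_p$ is the $L^p$ norm on the spatial domain, and $1/p=0$ when $p=\infty$. The class $C_c^\infty$ consists of the smooth functions with compact support.
* $h(s)=1$ for $s<0$, and $h(s)=0$ for $s\ge0$.

## 2. Sharp Stability Estimates for the Continuity Equation

Let $\rho_s>0$ be a constant. We study the problem

$$\rho_t+v\rho_x+\rho v_x=0,\qquad (t,x)\in\Re_+\times[0,1], \tag{2.1}$$

$$\rho(t,0)=\rho_s\exp(b(t)),\qquad \rho(0,x)=\rho_0(x), \tag{2.2}$$

where $v\in C^1(\Re_+\times[0,1];(0,\infty))$, $b\in C^0(\Re_+)$ and $\rho_0\in C^0([0,1];(0,\infty))$. The solution is obtained by integration along the characteristic curves, as in formula (2.15) below. This needs no compatibility conditions, and every classical solution is of this form. We write $w=\ln(\rho/\rho_s)$ and $w_0=\ln(\rho_0/\rho_s)$.

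The optimal gain is expressed through the following functions. For $p\in[1,\infty)$ and $y\ge0$, put $\theta=1-1/p$ and

$$R(y)=\frac{\theta y(1+y)}{y+\theta},\qquad A(y)=y+R(y)-\ln(1+R(y)),\qquad \Lambda(y)=(1+y)\big(y(1+R(y))\big)^{p-1}. \tag{2.3}$$

For $p=1$ this means $R=0$, $A(y)=y$ and $\Lambda(y)=1+y$. The function $A$ is an increasing bijection of $\Re_+$. Define

$$\gamma_p(a)=\frac1a\left(p\int_0^{A^{-1}(a)}\Lambda(y)A'(y)\,dy\right)^{1/p}\quad\text{for }a>0, \tag{2.4}$$

and set $\gamma_p(0)=1$ for all $p\in[1,\infty]$.

**Theorem 2.1:** *Let $p\in[1,\infty]$, $t>0$, $c>0$ and $T=\min(t,1/c)$. Suppose that*

$$v\ge c\quad\text{and}\quad v_x\le L\quad\text{on }[t-T,t]\times[0,1]. \tag{2.5}$$

*If $L\ge0$, the solution of (2.1), (2.2) satisfies*

$$\|w[t]\|_p\le e^{Lt/p}\,h\!\left(t-\frac1c\right)\|w_0\|_p+T\gamma_p\!\left(\frac{LT}{p}\right)\max_{t-T\le s\le t}\|v_x[s]\|_p+\|B[t]\|_p, \tag{2.6}$$

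*where $B(t,x)=\max\{|b(s)|:\max(0,t-x/c)\le s\le t\}$. If $L<0$, the same estimate holds with the second term on the right replaced by*

$$\int_{t-T}^te^{L(t-s)/p}\|v_x[s]\|_p\,ds. \tag{2.7}$$

*Moreover, for $p<\infty$ and $a\ge0$,*

$$\max\left(1,\ \frac12+\frac a4\right)\le\gamma_p(a)\le1+\frac a2. \tag{2.8}$$

Since $\|B[t]\|_p\le\max_{[t-T,t]}|b|$, the boundary gain in (2.6) is 1. None of the three coefficients can be lowered, even at the expense of the other two.

**Theorem 2.2:** *Let $p\in[1,\infty]$, $t>0$, $c>0$, $L\ge0$ and $T=\min(t,1/c)$. Suppose that $C_1,C_2,C_3\ge0$ are constants such that*

$$\|w[t]\|_p\le C_1\|w_0\|_p+C_2\max_{0\le s\le t}\|v_x[s]\|_p+C_3\max_{0\le s\le t}|b(s)| \tag{2.9}$$

*for all smooth solutions of (2.1), (2.2) with smooth velocities satisfying $v\ge c$ and $v_x\le L$ everywhere. Then*

$$C_1\ge e^{Lt/p}h(t-1/c),\qquad C_2\ge T\gamma_p(LT/p),\qquad C_3\ge1.$$

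**Remark 2.3:** **(a)** Let $c$ be the minimum of $v$ and $L$ the maximum of $v_x$ on $[0,t]\times[0,1]$. For $p>1$ and $\mu>\max(0,-c-L/p)$, the estimates of [6, Theorem 2.1] read

$$\begin{aligned}\|w[t]\|_p\le{}& e^{Lt/p}h(t-1/c)\|w_0\|_p+\frac{e^{1+\nu}}{c}\max_{t-T\le s\le t}\left(\|v_x[s]\|_pe^{-\mu(t-s)}\right)\\&+\|e^{\mu x/c}\|_p\max_{t-T\le s\le t}\left(|b(s)|e^{-\mu(t-s)}\right),\end{aligned} \tag{2.10}$$

where $\nu=(\mu+L/p)/c>-1$. Theorem 2.1 implies (2.10) term by term, for every such $\mu$. For the boundary term this follows from the definition of $B$. For the velocity term with $L\ge0$, use (2.8) and $e^{\mu(t-s)}\le e^{\mu/c}$. With $L<0$, use (2.7) and $\int_0^1e^{\nu r}dr\le e^{1+\nu}$.

**(b)** For $c=1$, $p=2$, $L=20$ and $t\ge1$, the gain (1.2) exceeds 59,000. The optimal gain lies between 3 and 6.

**(c)** We have $\gamma_1(a)=1+a/2$. For $1<p<\infty$, the relations $R\sim\theta y$ and $A'\to1+\theta$ as $y\to\infty$ give

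$$\lim_{a\to\infty}\frac{\gamma_p(a)}{a}=\left(\frac{\theta^{p-1}}{2(1+\theta)^{2p-1}}\right)^{1/p}.$$

For $p=2$ this limit is $\sqrt{2/27}$.

**(d)** The function $w$ solves $w_t+vw_x=-v_x$. The proof in [6] treats the right-hand side as a source unrelated to the velocity. The exponential disappears once we use the fact that the same function $v_x$ both creates the deviation and stretches the set that carries it.

We turn to the question of ISS. For $p\in[1,\infty)$ define

$$D_p(\rho)=p\left\|(\rho/\rho_s)^{1/p}-1\right\|_p. \tag{2.11}$$

Up to constant factors, $D_1$ is the $L^1$ distance from $\rho_s$ and $D_2$ is the Hellinger distance. For a continuous positive profile, $D_p(\rho)\to\|\ln(\rho/\rho_s)\|_\infty$ as $p\to\infty$.

**Theorem 2.4:** **(a)** *For every $r\in[1,\infty)$ and all $c,t,\delta,N>0$, there is a smooth velocity with $c\le v\le c+\delta$ and $\sup_s\|v_x[s]\|_r\le\delta$ for which the solution of (2.1), (2.2) with $\rho_0\equiv\rho_s$, $b\equiv0$ satisfies $\|w[t]\|_1\ge N$.*

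**(b)** *Let $p\in[1,\infty)$, $t>0$, $c>0$ and $T=\min(t,1/c)$. If $v\ge c$ on $[t-T,t]\times[0,1]$, then*

$$D_p(\rho[t])\le h(t-1/c)D_p(\rho_0)+(1+\beta)\int_{t-T}^t\|v_x[s]\|_p\,ds+p\beta, \tag{2.12}$$

*where $\beta=\max_{[t-T,t]}|e^{b/p}-1|$. In particular, let $v_s>0$ be a nominal velocity and suppose that*

$$u=\sup_{s\ge0}\big(|b(s)|+\|\ln(v[s]/v_s)\|_\infty+\|v_x[s]\|_p\big)<\infty.$$

*Then, with $d(t)=D_p(\rho_0)/(1+v_st)$, the following ISS estimate holds for all $t\ge0$:*

$$D_p(\rho[t])\le 2d(t)+\frac{d(t)^2}{2}+\frac{(e^u-1)^2}{2}+\frac{u\,e^{(1+1/p)u}}{v_s}+p(e^{u/p}-1). \tag{2.13}$$

By part (a), no estimate of the type (2.13) holds in a logarithmic Lebesgue norm, even for small $u$.

Both upper bounds are cases of a result for the equation $\rho_t+\operatorname{div}(\rho v)=0$ on a bounded open set $\Omega\subset\Re^n$. Let $v\in C^1(\Re_+\times\overline\Omega;\Re^n)$, $\rho_0\in C^0(\overline\Omega;(0,\infty))$ and $b\in C^0(\Re_+\times\partial\Omega)$, and fix $t>0$.

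For $x\in\Omega$, let $X(s;x)$ solve $\partial_sX=v(s,X)$ with $X(t;x)=x$. Let $t_0(x)$ be the infimum of those $s\in[0,t]$ for which this curve stays in $\Omega$ during $[s,t]$. The curve has a limit $X_0(x)$ at time $t_0(x)$. Put $\Omega_0=\{x:X_0(x)\in\Omega\}$. Then $t_0=0$ on $\Omega_0$, and all other particles have entered through $\partial\Omega$. For $s\in[0,t]$ set

$$g(s,x)=\begin{cases}\operatorname{div}v(s,X(s;x)),&s>t_0(x),\\0,&s\le t_0(x),\end{cases}\qquad J(s,x)=\exp\int_0^sg(r,x)\,dr. \tag{2.14}$$

Let $b_{\rm in}(x)=b(t_0(x),X_0(x))$ outside $\Omega_0$, and let $b_{\rm in}=0$ on $\Omega_0$. The solution with initial density $\rho_0$ and inflow density $\rho_se^b$ is

$$\rho(t,x)=\frac1{J(t,x)}\begin{cases}\rho_0(X_0(x)),&x\in\Omega_0,\\ \rho_s\exp(b_{\rm in}(x)),&x\notin\Omega_0.\end{cases} \tag{2.15}$$

**Theorem 2.5:** *Suppose that $T\in(0,t]$ and $t-t_0(x)\le T$ for all $x\in\Omega$. Let $\chi=0$ if $\Omega_0$ is empty and $\chi=1$ otherwise. If $\operatorname{div}v\le L$ on $[t-T,t]\times\Omega$ and $L\ge0$, then for $p\in[1,\infty]$,*

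$$\|w[t]\|_p\le\chi e^{Lt/p}\|w_0\|_p+T\gamma_p(LT/p)\max_{t-T\le s\le t}\|\operatorname{div}v[s]\|_p+\|b_{\rm in}\|_p. \tag{2.16}$$

*If $L<0$, the second term is replaced by (2.7), with $\operatorname{div}v$ in place of $v_x$. For $p\in[1,\infty)$ and any $\beta\ge\|e^{b_{\rm in}/p}-1\|_\infty$,*

$$D_p(\rho[t])\le\chi D_p(\rho_0)+(1+\beta)\int_{t-T}^t\|\operatorname{div}v[s]\|_p\,ds+p\beta|\Omega|^{1/p}. \tag{2.17}$$

The hypothesis on $t_0$ allows the flow to stop and to reverse. For example, it holds if the component of $v(s,\cdot)$ in some fixed direction is at least $c(s)$, and $\int_{t-T}^tc(s)ds$ is at least the width of $\Omega$ in that direction.

The proofs have three ingredients:

* Along each characteristic, $z=J^{1/p}$ stays below an exponential obstacle, and $\|\operatorname{div}v\|_p$ controls an $L^p$ norm of $\partial_sz$.
* An explicit weight in time gives an inequality for every path below the obstacle. An explicit family of paths turns it into an equality.
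* This family is approximated by smooth velocities whose gradient is concentrated in a thin moving layer.

## 3. Feedback Control of a Non-Local Model

In the manufacturing models of [4,5,6], all stages move at one speed, determined by the total load. Suppose instead that each stage reacts to its own average of the density. Thus (2.1) is coupled with

$$v(t,x)=\lambda\left(\int_0^1G(x,y)\rho(t,y)\,dy\right), \tag{3.1}$$

where $G\in C^1([0,1]^2;\Re_+)$ and $\int_0^1G(x,y)dy=1$ for all $x$. As in [6], the influx is set by the feedback law

$$\rho(t,0)v(t,0)=\rho_s\,v(t,0)\exp(b(t)), \tag{3.2}$$

where $b$ is a bounded continuous actuation error. Now $v_x$ depends on the state, and so does the gain (1.2). Estimate (2.12) avoids this difficulty.

**Theorem 3.1:** *Let $\lambda\in C^1((0,\infty))$ satisfy $\lambda\ge c>0$ and $|\lambda'|\le\ell$. Put*

$$k=\ell\rho_s\max_{0\le y\le1}\int_0^1|G_x(x,y)|\,dx,\qquad \beta=\sup_{s\ge0}|e^{b(s)}-1|,$$

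*and suppose that $(1+\beta)k<c$. Choose $\mu>0$ so small that $\alpha=(1+\beta)k(e^{\mu/c}-1)/\mu<1$. Then every positive $C^1$ solution of (2.1), (3.1), (3.2) satisfies, for as long as it exists,*

$$\|\rho[t]-\rho_s\|_1\le\frac{e^{-\mu(t-1/c)}\|\rho[0]-\rho_s\|_1+\rho_s\beta}{1-\alpha}. \tag{3.3}$$

The small-gain condition does not involve the initial density. The theorem is an a priori estimate, and we do not address the existence of solutions for this model.

## 4. Proofs of Main Results

We begin with the extremal problem.

**Lemma 4.1:** *Let $p\in[1,\infty)$, $a>0$ and $\Gamma=a\gamma_p(a)$.*

*(i) There is a continuous function $\omega:[0,a]\to\Re_+$ with $\int_0^a\omega=\Gamma^p$ such that*

$$|z(a)\ln z(a)|^p\le I(z):=\int_0^a\omega(\sigma)|z'(\sigma)|^p\,d\sigma \tag{4.1}$$

*for every Lipschitz function $z:[0,a]\to(0,\infty)$ with $z(0)=1$ and $z(\sigma)\le e^\sigma$.*

*(ii) There is a lower semicontinuous function $q:(0,a)\times(0,1)\to[0,1]$ such that $z(\sigma,\xi)=\exp\int_0^\sigma q(r,\xi)dr$ satisfies*

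$$\int_0^1(qz)^p(\sigma,\xi)\,d\xi=1\ \text{ for all }\sigma\in(0,a),\qquad \int_0^1(z\ln z)^p(a,\xi)\,d\xi=\Gamma^p. \tag{4.2}$$

**Proof:** Suppose first that $p=1$, so that $\Gamma=a+a^2/2$. Let $\Psi(z)=1-z$ for $z\le1$ and $\Psi(z)=z\ln z$ for $z\ge1$. Then $|z\ln z|\le\Psi(z)$, $\Psi(1)=0$, and $\Psi$ has Lipschitz constant $1+\sigma$ on $(0,e^\sigma]$. Hence

$$|z(a)\ln z(a)|\le\int_0^a(1+\sigma)|z'(\sigma)|\,d\sigma, \tag{4.3}$$

which is (i). For (ii), let $q$ be the indicator function of the open set $\{\xi<e^{-\sigma}\}$. On this set $z=e^\sigma$, so $\int_0^1qz\,d\xi=1$. The second identity follows from $\partial_\sigma(z\ln z)=(1+\sigma)qz$.

From now on $p>1$.

*Step 1: auxiliary functions.* We have $R'=\theta+\theta^2(1-\theta)/(y+\theta)^2$. Therefore $R'(0)=1$, $0<R'\le1$ and $R''<0$. Define

$$U(y)=y-\ln(1+R(y)),\qquad H(y)=e^yy(1+y)^{1/(p-1)},\qquad S=He^{-U}=\Lambda^{1/(p-1)}.$$

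These functions vanish at $0$ and have positive derivatives for $y>0$. Differentiation gives

$$\frac{H'}{H}=1+\frac1R,\qquad \frac{RS'}{S}=1+\frac{RR'}{1+R}=A'=U'+R'. \tag{4.4}$$

The function $F(Z)=(Z\ln Z)^p$, $Z\ge1$, satisfies $F'(Z)=pH(\ln Z)^{p-1}$.

*Step 2: the weight.* Let $y_*=A^{-1}(a)$ and $\sigma_*=U(y_*)$, so that $a-\sigma_*=R(y_*)$. Put $\eta(\sigma)=U^{-1}(\min(\sigma,\sigma_*))$ and

$$\omega(\sigma)=\Lambda(\eta(\sigma)),\qquad \phi(\sigma)=\frac1{S(\eta(\sigma))}=\omega(\sigma)^{-1/(p-1)},\qquad \Phi(\sigma)=\int_\sigma^a\phi.$$

Then

$$\int_0^a\omega=\int_0^{y_*}\Lambda U'\,dy+\Lambda(y_*)R(y_*).$$

As a function of $y_*$, the right-hand side vanishes at $0$. By (4.4), its derivative is $\Lambda A'+R\Lambda'=p\Lambda A'$. Thus $\int_0^a\omega=\Gamma^p$.

By (4.4) we also have $(R/S)'=-U'/S$. Since $\Phi(\sigma_*)=R(y_*)/S(y_*)$, it follows that

$$\Phi(U(y))=\frac{R(y)}{S(y)}\quad\text{for }0<y\le y_*. \tag{4.5}$$

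Letting $y\to0$ gives $\Phi(0)=1$. If $z(a)\le1$, Hölder's inequality now yields (4.1):

$$|z(a)\ln z(a)|^p\le(1-z(a))^p\le\Phi(0)^{p-1}I(z)=I(z).$$

*Step 3: minimizing paths.* The function $K(\sigma)=e^\sigma S(\eta(\sigma))$ is continuous and increasing, with $K(0)=0$ and $K\phi=e^\sigma$. For $\tau\in[0,a]$, define $z_\tau$ by

$$z_\tau(0)=1,\qquad z_\tau'(\sigma)=K(\min(\sigma,\tau))\,\phi(\sigma).$$

Then $z_\tau(\sigma)=e^\sigma$ on $[0,\tau]$. Because $\phi$ is non-increasing, $z_\tau'\le e^\tau$ on $(\tau,a]$. Hence $0\le z_\tau'\le z_\tau$ throughout. The end point and the cost of $z_\tau$ are

$$Z(\tau):=z_\tau(a)=e^\tau+K(\tau)\Phi(\tau),\qquad C(\tau):=I(z_\tau)=\int_0^\tau K^p\phi+K(\tau)^p\Phi(\tau).$$

Both are continuous, with $Z(0)=1$, $Z(a)=e^a$ and $C(0)=0$.

Let $z$ be as in (i), with $z(a)>1$, and choose $\tau$ such that $Z(\tau)=z(a)$. Note that $\omega\,(z_\tau')^{p-1}=K(\min(\sigma,\tau))^{p-1}$. Convexity and integration by parts give

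$$I(z)-C(\tau)\ge p\int_0^aK(\min(\sigma,\tau))^{p-1}(z'-z_\tau')\,d\sigma=p\int_0^\tau(e^\sigma-z(\sigma))\,d\big(K^{p-1}\big)(\sigma)\ge0.$$

So (i) will follow from

$$C(\tau)=F(Z(\tau))\ \text{ for }\tau\le\sigma_*,\qquad C(\tau)\ge F(Z(\tau))\ \text{ for }\tau\ge\sigma_*. \tag{4.6}$$

*Step 4: proof of (4.6).* For $\tau\in(0,a)$ with $\tau\ne\sigma_*$, we have $Z'=K'\Phi\ge0$ and $C'=pK^{p-1}K'\Phi$. Therefore

$$(C-F(Z))'=p\left(K^{p-1}-H(\ln Z)^{p-1}\right)Z'.$$

If $\tau=U(y)\le\sigma_*$, then $K(\tau)=H(y)$, and (4.5) gives $Z(\tau)=e^{U(y)}(1+R(y))=e^y$. The derivative above is then zero, which proves the equality in (4.6).

If $\tau\ge\sigma_*$, then $Z(\tau)=e^\tau(1+a-\tau)$ and $a-\tau\le R(y_*)\le R(\ln Z(\tau))$. Hence

$$\frac{d}{d\tau}\ln H(\ln Z)=\left(1+\frac1{R(\ln Z)}\right)\frac{a-\tau}{1+a-\tau}\le1=\frac{d}{d\tau}\ln K.$$

Since $K=H(\ln Z)$ at $\sigma_*$, we get $K\ge H(\ln Z)$ on $[\sigma_*,a]$. This proves (4.6), and with it (i).

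*Step 5: the extremal family.* Put $M=e^{-pU}A'/(1+R)$. By (4.4), $(S^p)'=M\,(H^p)'$. The function $M$ is positive and continuous, with $M(0)=1$. It is strictly decreasing, because $U$ is strictly increasing and

$$\left(\frac{A'}{1+R}\right)'=\frac{R'(R'-1)+RR''}{(1+R)^2}-\frac{2R(R')^2}{(1+R)^3}\le0.$$

For $\xi\in(0,1)$, let $\zeta(\xi)=M^{-1}(\max(\xi,M(y_*)))\in(0,y_*]$. For $0\le y<y_*$, the set $\{\zeta>y\}$ has measure $M(y)$. Consequently

$$\int_0^1H(\min(y,\zeta(\xi)))^p\,d\xi=\int_0^yM\,(H^p)'=S(y)^p\quad\text{for }0\le y\le y_*. \tag{4.7}$$

Set $\tau(\xi)=U(\zeta(\xi))\le\sigma_*$, $z(\sigma,\xi)=z_{\tau(\xi)}(\sigma)$ and $q=\partial_\sigma z/z$. The function $q$ is continuous on $(0,a)\times(0,1)$ and takes values in $[0,1]$. Moreover,

$$qz=\frac{H(\min(\eta(\sigma),\zeta(\xi)))}{S(\eta(\sigma))},$$

so (4.7) gives the first identity in (4.2). By the equality in (4.6) and Fubini's theorem,

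$$\int_0^1F(z(a,\xi))\,d\xi=\int_0^1I(z_{\tau(\xi)})\,d\xi=\int_0^a\omega=\Gamma^p.$$

This is the second identity. ◁

**Proof of Theorem 2.5:** For $s\in(t-T,t]$, the set $E_s=\{x\in\Omega:t_0(x)<s\}$ is open. The map $X(s;\cdot)$ is a diffeomorphism from $E_s$ onto a subset of $\Omega$. By Liouville's formula, its Jacobian is $J(s,x)/J(t,x)$. Since $g(s,\cdot)=0$ outside $E_s$, for $p<\infty$ we obtain

$$\int_\Omega|g(s,x)|^p\frac{J(s,x)}{J(t,x)}\,dx\le\|\operatorname{div}v[s]\|_p^p. \tag{4.8}$$

In the same way, $X_0$ maps $\Omega_0$ diffeomorphically into $\Omega$, with Jacobian $1/J(t,\cdot)$. The hypothesis on $t_0$ gives $J(t-T,\cdot)=1$.

By (2.15),

$$w[t]=\mathbf 1_{\Omega_0}\,w_0\circ X_0+b_{\rm in}-\ln J[t]. \tag{4.9}$$

If $\Omega_0$ is not empty, then $T=t$, and $J[t]\le e^{Lt}$ on $\Omega_0$. The first term of (4.9) therefore has norm at most $\chi e^{Lt/p}\|w_0\|_p$.

It remains to bound $\ln J[t]$. On $E_s$ we have $J(t,x)\le e^{L(t-s)}J(s,x)$. Hence (4.8) gives $\|g[s]\|_p\le e^{L(t-s)/p}\|\operatorname{div}v[s]\|_p$, an inequality that is obvious for $p=\infty$. By Minkowski's inequality,

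$$\|\ln J[t]\|_p\le\int_{t-T}^te^{L(t-s)/p}\|\operatorname{div}v[s]\|_p\,ds.$$

This settles the cases $L\le0$ and $p=\infty$.

Let now $L>0$ and $p<\infty$. Put $a=LT/p$ and $s(\sigma)=t-T+p\sigma/L$. For fixed $x$, the function $z(\sigma)=J(s(\sigma),x)^{1/p}$ is Lipschitz and satisfies $z(0)=1$ and $z'=gz/L\le z$. Thus $z\le e^\sigma$, and (4.1) gives

$$J(t,x)\,|\ln J(t,x)|^p\le\left(\frac pL\right)^p\int_0^a\omega(\sigma)\,|g(s(\sigma),x)|^pJ(s(\sigma),x)\,d\sigma.$$

We divide by $J(t,x)$, integrate over $\Omega$ and use (4.8), to find

$$\|\ln J[t]\|_p\le\frac{p\Gamma}{L}\max_{t-T\le s\le t}\|\operatorname{div}v[s]\|_p.$$

Since $p\Gamma/L=T\gamma_p(a)$, this proves (2.16).

For (2.17), the identity $p\,\partial_s(J^{1/p})=gJ^{1/p}$ gives

$$p\,|J(t,x)^{-1/p}-1|\le\int_{t-T}^t|g(s,x)|\left(\frac{J(s,x)}{J(t,x)}\right)^{1/p}ds.$$

By (4.8) and Minkowski's inequality, the $L^p$ norm of the left-hand side is at most $\int_{t-T}^t\|\operatorname{div}v[s]\|_pds$. Moreover, (2.15) implies

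$$\left|\left(\frac{\rho[t]}{\rho_s}\right)^{1/p}-1\right|\le\mathbf 1_{\Omega_0}J[t]^{-1/p}\left|\left(\frac{\rho_0\circ X_0}{\rho_s}\right)^{1/p}-1\right|+(1+\beta)\left|J[t]^{-1/p}-1\right|+\beta.$$

The change of variables $X_0$ shows that the first term on the right has norm at most $\chi D_p(\rho_0)/p$. Estimate (2.17) follows. ◁

**Proof of Theorem 2.1:** Take $\Omega=(0,1)$. For $\max(t_0(x),t-T)<s\le t$, we have $0<X(s;x)\le x-c(t-s)$. Hence $t-t_0(x)\le\min(t,x/c)\le T$, and $\Omega_0$ is empty when $t\ge1/c$. Particles enter only at $x=0$, so $|b_{\rm in}|\le B[t]$. Theorem 2.5 now gives (2.6) and its variant (2.7).

To prove (2.8), let $a>0$. Apply (4.3) to each path $z(\cdot,\xi)$ of Lemma 4.1(ii), and take $L^p$ norms in $\xi$. By Minkowski's inequality and (4.2), $\Gamma\le a+a^2/2$.

For the lower bound, apply (4.1) to the path that equals $e^\sigma$ on $[0,\tau]$ and $e^\tau(1+\sigma-\tau)$ on $[\tau,a]$. Its derivative is at most $e^\tau$, so

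$$\Gamma\ge(1+a-\tau)\big(\tau+\ln(1+a-\tau)\big).$$

The choice $\tau=0$ gives $\Gamma\ge a$. The choice $\tau=a/2$ gives $\Gamma\ge a(1/2+a/4)$. ◁

The lower bounds in Theorems 2.2 and 2.4 require velocities with a prescribed gradient along the characteristics.

**Lemma 4.2:** *Let $c,t>0$, $T=\min(t,1/c)$ and $\kappa\in(0,T)$. There is $m_0>0$ with the following property. Let $g\in C_c^\infty((\kappa,T)\times(0,1))$, put $J(s,\xi)=\exp\int_0^sg(r,\xi)dr$, and let $\varepsilon>0$ satisfy*

$$m:=\varepsilon\max_s\int_0^1\big(J+|\partial_sJ|\big)(s,\xi)\,d\xi\le m_0.$$

*Then there is a smooth velocity with $c\le v\le c+2m$ such that $v_x$ has the same range as $g$ and the solution with $\rho_0\equiv\rho_s$, $b\equiv0$ is smooth. For all $p\in[1,\infty)$,*

$$\max_s\|v_x[s]\|_p^p=\varepsilon\max_s\int_0^1(|g|^pJ)(s,\xi)\,d\xi,\qquad \|w[t]\|_p^p=\varepsilon\int_0^1(|\ln J|^pJ)(T,\xi)\,d\xi. \tag{4.10}$$

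*In addition, $\|w[t]\|_\infty=\max_\xi|\ln J(T,\xi)|$.*

**Proof:** Let $x_0=(1-ct)/2$ if $t<1/c$, and $x_0=-c\kappa/2$ otherwise. In both cases $x_0+c\kappa>0$ and $x_0+cT<1$. Choose $m_0>0$ with $(T+1)m_0<1-x_0-cT$. Extend $g$ by zero to $\Re^2$ and put

$$Y(s,\xi)=x_0+(c+m)s+\varepsilon\int_0^\xi J(s,\xi')\,d\xi'.$$

Each $Y(s,\cdot)$ is a diffeomorphism of $\Re$. Hence the formula $v(t-T+s,Y(s,\xi))=\partial_sY(s,\xi)$ defines a smooth function with $c\le v\le c+2m$, whose characteristics are the curves $Y(\cdot,\xi)$. Differentiation in $\xi$ gives $v_x(t-T+s,Y(s,\xi))=g(s,\xi)$.

For $s\in[\kappa,T]$ and $\xi\in[0,1]$ we have $0<Y(s,\xi)<1$. Therefore the smooth solution $\rho(t-T+s,Y(s,\xi))=\rho_s/J(s,\xi)$ of (2.1) equals $\rho_s$ at time $0$ and at $x=0$. The formulas for the norms follow from $dx=\varepsilon J\,d\xi$. ◁

We shall also use a standard fact: a bounded, non-negative, lower semicontinuous function on an open set is the pointwise limit of $C_c^\infty$ functions that lie between zero and itself.

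**Proof of Theorem 2.2:** *The constant $C_2$ for $L>0$ and $p<\infty$.* Let $a=LT/p$, take $q$ and $z$ from Lemma 4.1(ii), and put $\bar g(s,\xi)=Lq(Ls/p,\xi)$. Then

$$\bar J(s,\xi):=\exp\int_0^s\bar g(r,\xi)\,dr=z(Ls/p,\xi)^p.$$

Choose $g_j\in C_c^\infty((0,T)\times(0,1))$ with $0\le g_j\le\bar g\le L$ and $g_j\to\bar g$ pointwise. The associated functions $J_j$ satisfy $J_j\le\bar J$. By (4.2), $\int_0^1g_j^pJ_j\,d\xi\le L^p$ for every $s$.

Apply Lemma 4.2 to $g_j$, with $\kappa$ and then $\varepsilon$ sufficiently small. The resulting velocity satisfies $v\ge c$ and $v_x\le L$. Inserting (4.10) in (2.9) and cancelling $\varepsilon$, we get

$$\int_0^1(|\ln J_j|^pJ_j)(T,\xi)\,d\xi\le C_2^pL^p.$$

By dominated convergence and (4.2), the left-hand side tends to $p^p\Gamma^p$. Hence $C_2\ge p\Gamma/L=T\gamma_p(LT/p)$.

*The constant $C_2$ for $L=0$ or $p=\infty$.* Apply Lemma 4.2 to $g=-\delta\psi$, where $\delta>0$, $\psi\in C_c^\infty((0,T)\times(0,1))$ and $0\le\psi\le1$. Then $v_x\le0\le L$ and $e^{-\delta T}\le J\le1$. From (2.9),

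$$C_2\ge e^{-\delta T/p}\left\|\int_0^T\psi(s,\cdot)\,ds\right\|_p.$$

Letting $\delta\to0$ and $\psi\to1$ pointwise gives $C_2\ge T$.

*The constant $C_1$.* We may assume $t<1/c$, so that $T=t$. In the construction of Lemma 4.2 we then have $x_0>0$, and the particles with labels $\xi\in[0,1]$ stay in $(0,1)$ during $[0,t]$.

Take $g$ with $0\le g\le L$ and $g(s,\xi)=g_0(s)$ for $\xi\in[1/3,2/3]$. Let $b\equiv0$ and $w_0=N\psi$, where $\psi\ne0$ is smooth and supported in $Y(0,[1/3,2/3])$. The solution is smooth. In (4.9), the first term has norm $N\exp\left(p^{-1}\int_0^tg_0\right)\|\psi\|_p$, and the other terms do not depend on $N$. Letting $N\to\infty$ in (2.9) gives $C_1\ge\exp\left(p^{-1}\int_0^tg_0\right)$. The integral can be taken arbitrarily close to $Lt$.

*The constant $C_3$.* Take $v\equiv\max(c,3/t)$ and $w_0\equiv0$. Let $b$ be smooth with values in $[0,1]$, equal to $0$ near time $0$ and to $1$ on $[t/2,\infty)$. Then $w[t]\equiv1$, so $C_3\ge1$. ◁

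**Proof of Theorem 2.4:** **(a)** Let $T=\min(t,1/c)$, $\kappa=T/3$ and $k\ge1$. Define

$$z(s)=\begin{cases}1,&0\le s\le\kappa,\\ e^{k(s-\kappa)},&\kappa\le s\le2\kappa,\\ e^{k\kappa}(1+k(s-2\kappa)),&2\kappa\le s\le T.\end{cases}$$

Put $\bar g=rz'/z$ on $(\kappa,T)\times(0,1)$, and $\varepsilon=(\alpha k^{-1}e^{-k\kappa})^r$ with $\alpha>0$. Then

$$\varepsilon^{1/r}z'\le\alpha,\qquad \varepsilon^{1/r}z\le\alpha(1+\kappa),\qquad \varepsilon^{1/r}z(T)\ge\alpha\kappa.$$

For every $g\in C_c^\infty((\kappa,T)\times(0,1))$ with $0\le g\le\bar g$, we have $J\le z^r$. Therefore

$$m\le(1+r)\alpha^r(1+\kappa)^r,\qquad \varepsilon g^rJ\le(r\alpha)^r.$$

Fix $\alpha$, independently of $k$ and $g$, so small that $m\le\min(m_0,\delta/2)$ and $r\alpha\le\delta$. The velocity of Lemma 4.2 then satisfies the required bounds. As $g\to\bar g$ pointwise, (4.10) gives

$$\|w[t]\|_1\to\varepsilon z(T)^r\ln\big(z(T)^r\big)\ge(\alpha\kappa)^r\,rk\kappa.$$

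The last quantity exceeds $N$ when $k$ is large.

**(b)** Estimate (2.12) follows from (2.17), as in the proof of Theorem 2.1. For (2.13), take $c=v_se^{-u}$. Then $T\le e^u/v_s$ and $\beta\le e^{u/p}-1$. Since $t<1/c$ means $v_st<e^u$, we also have

$$h(t-1/c)D_p(\rho_0)\le(1+e^u)d(t)\le2d(t)+\tfrac12d(t)^2+\tfrac12(e^u-1)^2.$$

Substituting these bounds in (2.12) gives (2.13). ◁

**Proof of Theorem 3.1:** Let $D(t)=D_1(\rho[t])=\|\rho[t]-\rho_s\|_1/\rho_s$. Since $\int_0^1G_x(x,y)dy=0$, we have

$$|v_x(t,x)|\le\ell\int_0^1|G_x(x,y)|\,|\rho(t,y)-\rho_s|\,dy,$$

and hence $\|v_x[t]\|_1\le kD(t)$. The feedback law (3.2) reduces to the boundary condition in (2.2). Estimate (2.12) with $p=1$, which uses only the data on $[0,t]$, gives

$$D(t)\le f(t)+(1+\beta)k\int_{t-T}^tD(s)\,ds,\qquad f(t):=e^{-\mu(t-1/c)}D(0)+\beta.$$

The function $E=f/(1-\alpha)$ satisfies $E(s)\le e^{\mu(t-s)}E(t)$ for $s\le t$. Thus

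$$f(t)+(1+\beta)k\int_{t-T}^tE(s)\,ds\le f(t)+\alpha E(t)=E(t).$$

It follows that $(D-E)^+(t)\le(1+\beta)k\int_0^t(D-E)^+(s)\,ds$. Gronwall's lemma gives $D\le E$, which is (3.3). ◁

## 5. Concluding Remarks

For velocities with $v\ge c>0$ and $v_x\le L$, where $L\ge0$, we have determined the optimal overshoot, velocity gain and boundary gain of the 1-D continuity equation in every logarithmic $L^p$ norm. For finite $p$, the velocity gain grows linearly in $L$. Its dependence on $L$ is a property of the logarithmic norm, and it disappears in the distance $D_p$, for which ISS holds.

Two questions remain open. Our nearly extremal velocities have small $\|v_x\|_p$. They determine the best linear gain, but not the largest response to an input of a prescribed large size, for which the finite length of the domain matters. We also make no claim that (2.7) is optimal when $L<0$.
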